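# Student type large deviation inequality for quasi likelihood analysis in a Gaussian environment

Claude

*Autonomous unpublished manuscript*

*Summary* We prove that the unconditional quasi likelihood analysis is valid for a stochastic regression model in every stationary Gaussian environment whose correlation tends to zero, however slowly. The normalized estimators obey the tail bound of a Student distribution, with degrees of freedom proportional to the effective sample size of the environment. For regularly varying correlations we find the exact worst-case exponent and show that no estimator improves it. The main tool is a dimension-free reverse hypercontractive inequality that involves only pairwise correlations. It extends the classical upper bounds for Gaussian persistence probabilities from half-lines to arbitrary sets.

## 1 Introduction

Ibragimov and Has'minskii [8] and Kutoyants [10] study estimators through the localized likelihood ratio. A tail estimate for this random field turns limit theorems into convergence of moments, and hence into statements about risk. In the quasi likelihood analysis (QLA) of Yoshida [19, 21], the tail estimate is a polynomial type large deviation (PLD) inequality. Its derivation uses a polynomial rate in the law of large numbers, in $L^p$ for large $p$.

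A covariate with long memory may not provide such a rate. The partial QLA of Yoshida [20] meets this difficulty by conditioning on the slow component, which we call the environment. It gives criteria for convergence of conditional moments. For a stochastic regression model, it gives asymptotic normality when the environment has some polynomial rate of ergodicity. The unconditional tails and risks are left open. The distinction matters, because the environment can stay for a long time in a region where the data say nothing about the parameter.

We determine these tails for Gaussian environments. Consider
$$dY_t=b(L_t,U_t,\theta)\,dt+\sigma(L_t,U_t)\,dw_t ,$$
where $U$ is weakly dependent and $L$ is a stationary Gaussian process whose correlation is bounded by a nonincreasing function $\rho$. The coefficients are only measurable in the covariates, so $L$ can represent any Gaussian-subordinated covariate. Let $\hat u_T=\sqrt T(\hat\theta_T-\theta^*)$, where $\hat\theta_T$ is the maximum likelihood or the Bayesian estimator. The results are as follows.

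1. If $\rho(t)\to0$, with no rate, then the PLD inequality holds for every order and all moments of $\hat u_T$ converge. When $U$ is uniformly mixing,
$$P[|\hat u_T|\ge r]\le C\Big(1+\frac{r^2}{\nu_T}\Big)^{-c\nu_T},\qquad \nu_T=\frac{T}{\int_0^T\rho(t)dt},\tag{1.1}$$
for all $r>0$ and $T\ge1$ (Theorem 5.1).

2. Suppose also that $\rho$ is regularly varying of index $-\alpha\in(-1,0]$ and that $r^2\rho(T)\to\infty$. Then the bound sharpens to $(r^2\rho(T))^{-(c_\alpha+o(1))/\rho(T)}$ with an explicit $c_\alpha$. This is the exact minimax rate whenever a scalar environment has correlation asymptotic to $\rho$ and is uninformative on a half-line (Theorem 5.2).

3. If $\rho(t)\to\rho_\infty\in(0,1)$, then the moments of order less than $2(1/\rho_\infty-1)$ are bounded, and this order is optimal (Theorem 6.1). Ergodicity of $L$ alone guarantees no moment (Proposition 6.2).

The core of the problem is the lower tail of the time that $L$ spends in a set of positive measure. The decoupling inequalities of Klein, Landau and Shucker [9] and Chen, Dafnis and Paouris [4] bound the Laplace transform of the normalized occupation time by $\exp(-c\min\{\lambda,\nu_T\})$. This would suffice for the PLD inequality when $\nu_T/\log T\to\infty$, but it stops improving at $\lambda=\nu_T$.

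Sharper bounds are known for the probability of avoiding a half-line. Newell and Rosenblatt [16] proved superpolynomial decay when the correlation tends to zero. Dembo and Mukherjee [5] found the order of the exponent for nonnegative regularly varying correlations. Exact constants in terms of capacity appear in the theory of entropic repulsion [1, 6]. We claim no novelty for half-lines. However, the comparison arguments available there, such as Slepian's lemma, need monotonicity. The informative set of a statistical model is an arbitrary Borel subset of $\mathbb R^d$.

Theorem 3.1 removes this restriction. It extends Borell's reverse hypercontractive inequality [2], which corresponds to variables that are independent given one common factor; see also Mossel et al. [13] for that case. The proof uses a known method, which goes back to Neveu [15] and was formulated for general functions of several variables by Ledoux [11] and Neeman [14]. The new ingredient is the function to which the method is applied. Negative moments of the information have also been studied under conditional smoothness assumptions, for example by Chan and Ing [3].

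The paper is arranged as follows. Section 2 reduces the tails of the estimators to the lower tail of a random key index. Section 3 proves the Gaussian inequality, and Section 4 applies it to occupation times. Section 5 treats the regression model. Section 6 treats environments whose correlation does not vanish.

## 2 Quasi likelihood analysis with a random key index

Let $\Theta\subset\mathbb R^{\mathsf p}$ be bounded, open and convex, let $\theta^*\in\Theta$, and let $T\ge1$. Let $\mathbb H_T$ be a random field of class $C^1$ on $\overline\Theta$. The quasi maximum likelihood estimator $\hat\theta^M_T$ is any measurable maximizer of $\mathbb H_T$. The quasi Bayesian estimator $\hat\theta^B_T$ is the mean of the density proportional to $e^{\mathbb H_T}\varpi$, where the prior density $\varpi$ is continuous and bounded away from $0$ and $\infty$. Put
$$\hat u^{\mathsf A}_T=\sqrt T(\hat\theta^{\mathsf A}_T-\theta^*)\quad(\mathsf A=M,B),\qquad \mathbb U_T=\sqrt T(\overline\Theta-\theta^*),$$
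$$\mathbb Z_T(u)=\exp\{\mathbb H_T(\theta^*+u/\sqrt T)-\mathbb H_T(\theta^*)\}\qquad(u\in\mathbb U_T).$$
We estimate three probabilities at once:
$$\Pi_T(r,y)=\max\Big\{P\Big[\sup_{u\in\mathbb U_T,\,|u|\ge r}\mathbb Z_T(u)\ge e^{-y}\Big],\ P[|\hat u^M_T|\ge r],\ P[|\hat u^B_T|\ge r]\Big\}.$$
This vanishes for $r>\sqrt T\operatorname{diam}\Theta$. The letters $c,C$ denote positive constants that may change from line to line.

**[A1]** For some $q\ge2$ with $q>\mathsf p$, $\ \sup_T\sup_{u\in\mathbb U_T}E|\partial_u\mathbb Z_T^{1/q}(u)|^q<\infty$.

**[A2]** There are random variables $\chi_T\ge0$ such that $E[\mathbb Z_T(u)^{1/2}\exp(\chi_T|u|^2)]\le1$ for all $u\in\mathbb U_T$.

The next proposition is the argument of [8, Section I.5], carried out on the event $\{\chi_T\ge x\}$. It involves no law of large numbers.

**Proposition 2.1.** *Under [A1] and [A2], there are positive constants $c_0,C_0$ such that*
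$$\Pi_T(r,c_0xr^2)\le P[\chi_T<x]+C_0x^{-C_0}e^{-c_0xr^2}\qquad(r>0,\ 0<x\le1).\tag{2.1}$$
*The constants depend only on $\Theta$, $\varpi$, $q$ and the bound in [A1].*

*Proof.* Let $\zeta=\mathbb Z_T^{1/q}$ and $\kappa=1-\mathsf p/q$. For a unit lattice cube $Q$ meeting $\mathbb U_T$, put
$$D_Q=\{v\in\mathbb U_T:\operatorname{dist}(v,Q)\le1\},\quad d_Q=\operatorname{dist}(0,D_Q),\quad \Xi_Q=\|\partial\zeta\|_{L^q(D_Q)}.$$
Then $E\Xi_Q\le C$ by [A1]. For $u\in Q\cap\mathbb U_T$ and $\delta\in(0,1]$, the convex set $D=\mathbb U_T\cap B(u,\delta)$ has volume at least $c\delta^{\mathsf p}$. Morrey's estimate on a convex set ([7, Lemma 7.16] with Hölder's inequality) gives
$$\Big|\zeta(u)-|D|^{-1}\int_D\zeta(v)dv\Big|\le C\delta^\kappa\,\Xi_Q.\tag{2.2}$$

By [A2] and Jensen's inequality, $E[\zeta(v);\chi_T\ge x]\le e^{-2x|v|^2/q}$. Hence
$$E\Big[\sup_{Q\cap\mathbb U_T}\zeta;\ \chi_T\ge x\Big]\le C\delta^\kappa+C\delta^{-\mathsf p}e^{-2xd_Q^2/q}.$$
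Choosing $\delta$ to balance the two terms bounds this by $Ce^{-4c_1xd_Q^2}$ for some $c_1>0$. Since $|u|^2\le2d_Q^2+C$ on $Q$, summation over the cubes yields
$$E\Big[\sup_{u\in\mathbb U_T}\zeta(u)e^{c_1x|u|^2};\ \chi_T\ge x\Big]\le Cx^{-\mathsf p/2}.$$

Let $S(r)$ be the event that $\mathbb Z_T(u)\ge e^{-c_1x|u|^2}$ for some $|u|\ge r$. On $S(r)$ the last supremum is at least $e^{c_1xr^2/2}$, because $q\ge2$. Therefore
$$P[S(r)]\le P[\chi_T<x]+Cx^{-\mathsf p/2}e^{-c_1xr^2/2}.$$
This bounds the first two probabilities in $\Pi_T$.

For the third we may assume $r\ge2$. Outside $S(r/2)$,
$$\int_{|u|\ge r/2}|u|\,\mathbb Z_T(u)du\le\varepsilon:=Cx^{-(\mathsf p+1)/2}e^{-c_1xr^2/8},$$
so $|\hat u_T^B|\ge r$ forces $\int\mathbb Z_T\le C\varepsilon$. By (2.2) at $u=0$, where $\zeta=1$, we have $\int\mathbb Z_T\ge c\delta^{\mathsf p}$ outside an event of probability at most $C\delta^\kappa$. Thus $P[\int\mathbb Z_T\le C\varepsilon]\le C\varepsilon^{\kappa/\mathsf p}$, which completes the proof. ∎

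## 3 A reverse hypercontractive inequality

Let $\xi_1,\dots,\xi_n$ be jointly Gaussian vectors, each with law $N(0,I_d)$. Let $R_{ij}=E[\xi_i\xi_j^\top]$, and let $\rho_{ij}$ be its operator norm. Partition $\{1,\dots,n\}$ into blocks, and write $B(i)$ for the block containing $i$. For $K>0$ and a block $B$, define
$$\rho_K(i,B)=\max\Big\{\sum_{j\in B}\rho_{ij}w_j:\ 0\le w_j\le\frac1K,\ \sum_{j\in B}w_j\le1\Big\}.$$
For an integer $K\le|B|$, this is the mean of the $K$ largest correlations between $\xi_i$ and the members of $B$. Write $\|f\|_\tau=(Ef(\xi_1)^\tau)^{1/\tau}$.

**Theorem 3.1.** *Suppose that $\tau\in(0,1)$, $K>0$ and the numbers $p_B\ge0$ satisfy*
$$\rho_K(i,B(i))+\sum_Bp_B\,\rho_K(i,B)\le1-\tau\qquad(i=1,\dots,n).\tag{3.1}$$
*Then, for all Borel functions $f_i:\mathbb R^d\to[0,1]$,*
$$E\prod_B\Big(K+\sum_{i\in B}f_i(\xi_i)\Big)^{-p_B}\le\prod_B\Big(K+\sum_{i\in B}\|f_i\|_\tau\Big)^{-p_B}.\tag{3.2}$$

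*Proof.* By bounded convergence we may assume $f_i\ge\eta>0$. Let $s=1/\tau$. For $x\in[\eta^\tau,1]^n$ put
$$S_B=K+\sum_{i\in B}x_i^s,\qquad J(x)=\prod_BS_B^{-p_B},\qquad w_i=\frac{x_i^s}{S_{B(i)}},\qquad p_i=p_{B(i)}.$$
The weights satisfy $w_i\le1/K$ and $\sum_{i\in B}w_i\le1$. Differentiation gives $x_i\partial_i\log J=-sp_iw_i$ and
$$\frac{x_ix_j\,\partial_i\partial_jJ}{s^2J}=a_{ij}-(1-\tau)p_iw_i1_{\{i=j\}},\qquad a_{ij}=p_iw_iw_j\big(p_j+1_{\{B(i)=B(j)\}}\big).$$
The matrix $(a_{ij})$ is symmetric and has nonnegative entries. By (3.1),
$$\sum_ja_{ij}\rho_{ij}\le(1-\tau)p_iw_i .$$
For $v_1,\dots,v_n\in\mathbb R^d$ put $z_i=v_i/x_i$. Since $R_{ii}=I_d$ and $|z_i^\top R_{ij}z_j|\le\rho_{ij}(|z_i|^2+|z_j|^2)/2$,
$$\sum_{i,j}\partial_i\partial_jJ(x)\,v_i^\top R_{ij}v_j\le s^2J(x)\sum_i|z_i|^2\Big(\sum_ja_{ij}\rho_{ij}-(1-\tau)p_iw_i\Big)\le0.\tag{3.3}$$

Let $W=(W_1,\dots,W_n)$ be a Brownian motion in $\mathbb R^{nd}$ such that $W(1)$ has the law of $(\xi_1,\dots,\xi_n)$. Define
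$$M_i(t)=E\big[f_i(W_i(1))^\tau\,\big|\,W(t'),\ t'\le t\big].$$
This is a continuous martingale with values in $[\eta^\tau,1]$. For $t<1$ it is a smooth function of $(t,W_i(t))$ alone. Hence $dM_i=v_i^\top dW_i$ for some process $v_i$, and $d\langle M_i,M_j\rangle=v_i^\top R_{ij}v_j\,dt$. By Itô's formula and (3.3), $J(M(t))$ is a bounded supermartingale. The inequality $EJ(M(1))\le J(M(0))$ is (3.2). ∎

**Remark 3.2.** Take $\xi_i=\sqrt\epsilon\,\gamma+\sqrt{1-\epsilon}\,\gamma_i$ with independent standard Gaussian vectors $\gamma,\gamma_1,\gamma_2,\dots$. Use one block, $K=\sqrt n$, and let $n\to\infty$. Then (3.2) gives
$$E\big[E[f(\xi_1)|\gamma]^{-p}\big]\le\|f\|_\tau^{-p}\qquad\text{if }(1+p)\epsilon<1-\tau .$$
This is Borell's inequality, with its sharp relation between the exponents.

## 4 Occupation times

Let $\rho:[0,\infty)\to[0,1]$ be nonincreasing, with $\rho(0)=1$ and limit $\rho_\infty$. Let $(\xi_j)$ be a Gaussian sequence of $N(0,I_d)$ vectors with $\rho_{ij}\le\rho(|i-j|)$. For a Borel set $A$ with $a=P[\xi_1\in A]>0$, put
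$$N_n=\sum_{j=1}^n1_A(\xi_j),\qquad \nu(n)=n\Big/\sum_{j=0}^{n-1}\rho(j).$$
Exact constants will be obtained under the following condition.

**[B]** $\rho_\infty=0$, and $\rho$ is regularly varying at infinity with index $-\alpha$, where $0\le\alpha<1$.

Under [B], Karamata's theorem and Scheffé's lemma give
$$\rho(T\,\cdot)/\rho(T)\to(\cdot)^{-\alpha}\quad\text{in }L^1(0,1)\qquad(T\to\infty).\tag{4.1}$$
Let $g_\alpha(y)=\pi^{-1}\cos(\pi\alpha/2)\,\{y(1-y)\}^{(\alpha-1)/2}$. It is classical (see e.g. [17]) that
$$\int_0^1|x-y|^{-\alpha}g_\alpha(y)dy=1\qquad(0\le x\le1).\tag{4.2}$$
The mass of $g_\alpha$ is the Riesz capacity of the unit interval:
$$c_\alpha=\frac1\pi\cos\Big(\frac{\pi\alpha}2\Big)\,\mathrm B\Big(\frac{1+\alpha}2,\frac{1+\alpha}2\Big).$$

**Theorem 4.1.** *Suppose $\rho_\infty<1$. Fix $C_1>0$ and let $0<\lambda\le C_1n$.*

*(i) If $0<p<1/\rho_\infty-1$, then $E(1+N_n)^{-p}\le Cn^{-p}$ and $Ee^{-\lambda N_n/n}\le C\lambda^{-p}$.*

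*(ii) $Ee^{-\lambda N_n/n}\le(1+\lambda/\nu(n))^{-c\nu(n)}$.*

*(iii) Under [B], if $\lambda=\lambda_n$ satisfies $\lambda_n\rho(n)\to\infty$, then*
$$\log Ee^{-\lambda_nN_n/n}\le-(c_\alpha+o(1))\,\frac{\log(\lambda_n\rho(n))}{\rho(n)}.$$
*All bounds depend on $A$ and $d$ only through $a$.*

*Proof.* For every integer $R\ge1$,
$$\rho_K(i,B)\le\min\{\rho(\operatorname{dist}(i,B)),\ \rho(R)+2R/K\}.\tag{4.3}$$
In particular, for each $\epsilon>\rho_\infty$ there is $K_0(\epsilon)\ge1$ such that $\rho_K(i,B)\le\epsilon$ whenever $K\ge K_0(\epsilon)$.

(i) Choose $\epsilon>\rho_\infty$ with $\tau:=1-(1+p)\epsilon>0$. Theorem 3.1 with one block and $K=K_0(\epsilon)$ gives $E(K+N_n)^{-p}\le(na^{1/\tau})^{-p}$, which proves the first claim. The second follows from $e^{-\lambda N_n/n}\le C(n/\lambda)^p(1+N_n)^{-p}$.

For (ii) and (iii) we use the blocks $B_l=\{(l-1)m+1,\dots,lm\}$, $l\le k=\lfloor n/m\rfloor$, and discard the remaining indices. The exponents $p_l$ will be at most $1$. We take $K=\max\{K_0(\epsilon),n/\lambda\}$, so that $n/\lambda\le K\le Cn/\lambda$. If (3.1) holds, then (3.2) and $e^{-y}\le(1+y)^{-1}$ give
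$$Ee^{-\lambda N_n/n}\le E\prod_l\Big(1+\frac1K\sum_{j\in B_l}1_A(\xi_j)\Big)^{-p_l}\le\Big(1+\frac{c\lambda m}{n}\Big)^{-\sum_lp_l}.\tag{4.4}$$

(ii) Fix $\epsilon\in(\rho_\infty,1)$ and take $m=\lceil n/\nu(n)\rceil$. Then $k\ge\nu(n)/4$, and
$$\sum_l\rho(\operatorname{dist}(i,B_l))\le3+2\sum_{l=1}^{k-2}\rho(lm)\le3+\frac2m\sum_{j=0}^{n-1}\rho(j)\le5 .$$
So (3.1) holds with $p_l=(1-\epsilon)/10$ and $\tau=(1-\epsilon)/2$. The claim follows from (4.4), because $1+cy\ge(1+y)^c$ for $c\le1$.

(iii) Fix $\epsilon\in(0,1/4)$ and $M\ge1$. Put
$$g=(1-4\epsilon)\min\{g_\alpha,M\},\qquad m=\Big\lfloor\frac{\epsilon n\rho(n)}{2M}\Big\rfloor,\qquad p_l=\frac1{n\rho(n)}\int_{(l-1)m}^{lm}g(y/n)\,dy .$$
Then $m\to\infty$, $m=o(n)$, $p_l\le1$ and $\sum_lp_l\sim\rho(n)^{-1}\int_0^1g$.

For $y\in[(l-1)m,lm]$ we have $\operatorname{dist}(i,B_l)\ge(|i-y|-m)_+$. Also
$$\int_{\mathbb R}\{\rho((|y|-m)_+)-\rho(|y|)\}dy=2m .$$
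With (4.1) and (4.2) we obtain, uniformly in $i$,
$$\sum_lp_l\,\rho(\operatorname{dist}(i,B_l))\le\int_0^1\frac{\rho(|i-ny|)}{\rho(n)}g(y)dy+\frac{2Mm}{n\rho(n)}\le1-3\epsilon+o(1).$$
Thus (3.1) holds with $\tau=\epsilon$ for large $n$. Now (4.4) proves the claim with $\int_0^1g$ in place of $c_\alpha$. Finally let $\epsilon\downarrow0$ and $M\uparrow\infty$. ∎

**Remark 4.2.** Since $P[N_n=0]\le Ee^{-N_n}$, the choice $\lambda=n$ bounds the probability of avoiding $A$. Part (i) extends the theorem of [16] to all sets of positive measure in all dimensions. Part (ii) does the same for the upper bound of [5], without regular variation or a sign condition. Part (iii) gives
$$P[N_n=0]\le\exp\{-((1-\alpha)c_\alpha+o(1))\log n/\rho(n)\}.$$

## 5 Stochastic regression model in a Gaussian environment

### 5.1 Model and results

Let $L$, $U$ and $w$ be independent measurable processes. Here $w$ is a standard Wiener process, $U$ is stationary, and $L$ is stationary Gaussian with
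$$L_0\sim N(0,I_d),\qquad \|E[L_0L_t^\top]\|\le\rho(t),$$
where $\rho$ is as in Section 4. The normalization of $L_0$ can always be achieved by an affine change of variables. Put $X=(L,U)$. We observe $(X_t,Y_t)_{t\le T}$, where
$$Y_t=Y_0+\int_0^tb(X_s,\theta^*)ds+\int_0^t\sigma(X_s)dw_s .$$
We assume that $Y_0$ is a constant, that $\sigma$ is invertible and that the integrals exist. With $\beta=\sigma^{-1}b$, let
$$\mathbb H_T(\theta)=\int_0^T\beta(X_t,\theta)^\top\sigma(X_t)^{-1}dY_t-\frac12\int_0^T|\beta(X_t,\theta)|^2dt .$$
We write $P_\theta$ for the law of the data when $\theta^*=\theta$. Let $\alpha^U$ and $\phi^U$ be the strong and uniform mixing coefficients of $U$.

**[C1]** $\beta$ is measurable and $\beta(x,\cdot)\in C^2(\overline\Theta)$. The functions $H_i(x)=\sup_\theta|\partial_\theta^i\beta(x,\theta)|$ satisfy $EH_i(X_0)^q<\infty$ $(i=0,1,2)$ for some $q\ge2$ with $q>\mathsf p$.

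**[C2]** There is $\chi_0>0$ such that $E|\beta(X_0,\theta)-\beta(X_0,\theta')|^2\ge\chi_0|\theta-\theta'|^2$ for all $\theta,\theta'\in\overline\Theta$.

**[C3]** Either $\alpha^U(h)=O(h^{-k})$ for every $k$, or $\phi^U(h)\to0$.

**[C3$^\sharp$]** $\phi^U(h)\to0$.

The process $U$ may be absent, and Gaussian covariates with short memory may be included in $L$. Let $\Gamma=E[(\partial_\theta\beta)^\top\partial_\theta\beta(X_0,\theta^*)]$, which is positive definite by [C2]. Let $\zeta\sim N(0,I_{\mathsf p})$, and define $\nu_T$ by (1.1).

**Theorem 5.1.** *Suppose that $\rho(t)\to0$ and that [C1] and [C2] hold. The constants below are independent of $T\ge1$, $r>0$ and $\theta^*\in\Theta$.*

*(i) Under [C3], for all $k>0$ and $\eta\in(0,2)$,*
$$\Pi_T(r,r^{2-\eta})\le Cr^{-k}.$$
*Moreover, $Ef(\hat u_T^{\mathsf A})\to Ef(\Gamma^{-1/2}\zeta)$ for $\mathsf A=M,B$ and every continuous $f$ of at most polynomial growth.*

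*(ii) Under [C3$^\sharp$],*
$$\Pi_T\Big(r,\ c\,\nu_T\log\Big(1+\frac{r^2}{\nu_T}\Big)\Big)\le C\Big(1+\frac{r^2}{\nu_T}\Big)^{-c\nu_T}.$$

**Theorem 5.2.** *Suppose [B], [C1], [C2] and [C3$^\sharp$]. Let $r_T^2\rho(T)\to\infty$ and $0<2r_T<\sqrt T\operatorname{diam}\Theta$, and put*
$$\Psi_T=c_\alpha\,\frac{\log(r_T^2\rho(T))}{\rho(T)}.$$

*(i) For $\mathsf A=M,B$,*
$$\sup_{\theta\in\Theta}P_\theta\big[\sqrt T|\hat\theta^{\mathsf A}_T-\theta|\ge r_T\big]\le e^{-(1+o(1))\Psi_T}.$$

*(ii) Suppose in addition that $d=1$, $E[L_0L_t]\sim\rho(t)$ and*
$$\limsup_{y\to\infty}y^{-2}\log E\big[H_1(X_0)^2e^{yL_0}\big]\le0.\tag{5.1}$$
*Then every family of estimators $\check\theta_T$ satisfies*
$$\sup_{\theta\in\Theta}P_\theta\big[\sqrt T|\check\theta_T-\theta|\ge r_T\big]\ge e^{-(1+o(1))\Psi_T}.$$

Condition (5.1) holds whenever the drift does not depend on $\theta$ while the environment is above some level. An example is $b=\theta1_{\{L_t<0\}}$, $\sigma=1$.

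### 5.2 Proof of Theorems 5.1 and 5.2

Define the key index by
$$\chi_T=\inf_{\theta\ne\theta'}\frac{A_T(\theta,\theta')}{8T|\theta-\theta'|^2},\qquad A_T(\theta,\theta')=\int_0^T|\beta(X_t,\theta)-\beta(X_t,\theta')|^2dt .$$
Given $X$, the field $\mathbb H_T$ is Gaussian, and by [C1] and Kolmogorov's criterion it has a $C^1$ version. For $\theta=\theta^*+u/\sqrt T$,
$$E[\mathbb Z_T(u)^{1/2}\,|\,X]=e^{-A_T(\theta,\theta^*)/8},\tag{5.2}$$
which gives [A2]. Since $\mathbb Z_T(u)=dP_\theta/dP_{\theta^*}$,
$$E|\partial_u\mathbb Z_T^{1/q}(u)|^q=q^{-q}E_\theta\big|T^{-1/2}\partial_\theta\mathbb H_T(\theta)\big|^q\le CEH_1(X_0)^q,$$
which gives [A1]. So (2.1) holds uniformly in $\theta^*$. We combine it with
$$P[\chi_T<x]\le e^{\lambda x}Ee^{-\lambda\chi_T}\tag{5.3}$$
and the following lemma.

**Lemma 5.3.** *Suppose $\rho_\infty<1$, [C1] and [C2]. Fix $C_1>0$ and let $0<\lambda\le C_1T$.*

*(i) Under [C3], $Ee^{-\lambda\chi_T}\le C\lambda^{-p}$ for $0<p<1/\rho_\infty-1$.*

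*(ii) Under [C3$^\sharp$], $Ee^{-\lambda\chi_T}\le C(1+\lambda/\nu_T)^{-c\nu_T}$.*

*(iii) Under [C3$^\sharp$] and [B], if $\lambda=\lambda_T$ satisfies $\lambda_T\rho(T)\to\infty$, then*
$$\log Ee^{-\lambda_T\chi_T}\le-(c_\alpha+o(1))\log(\lambda_T\rho(T))/\rho(T).$$

*Proof.* (a) We first reduce to finitely many sets. Let $\mathcal Z$ be the closure of the set of triples $(\theta,\theta',(\theta'-\theta)/|\theta'-\theta|)$ with $\theta\ne\theta'$. It is compact. For $z=(\theta,\theta',e)\in\mathcal Z$ put
$$F(x,z)=\Big|\int_0^1\partial_\theta\beta(x,\theta+s(\theta'-\theta))\,e\,ds\Big|^2 .$$
This function is continuous in $z$. By [C2] and dominated convergence, $EF(X_0,z)\ge\chi_0$ on $\mathcal Z$. Hence each $z$ has a neighborhood $V$ and a constant $c>0$ such that $G=\{x:\inf_VF(x,\cdot)\ge c\}$ satisfies $P[X_0\in G]>0$. A finite subcover provides sets $G_1,\dots,G_J$ with
$$\chi_T\ge c\min_{l\le J}\frac1T\int_0^T1_{G_l}(X_t)dt .$$
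The asserted bounds are stable under finite sums and under multiplication of $\lambda$ by a constant. It therefore suffices to treat the normalized occupation time of one set $G$.

(b) Next we discretize. Choose $\delta>0$ such that
$$A=\{\ell\in\mathbb R^d:\ P[(\ell,U_0)\in G]\ge2\delta\}$$
has positive measure. If $\phi^U\to0$, choose $h\ge1$ with $\phi^U(h)\le\delta$; otherwise let $h=1$. We may assume $T\ge h$. Put $n=\lfloor T/h\rfloor$ and
$$Z_n=\sum_{j=1}^n1_G(X_{jh}),\qquad N_n=\sum_{j=1}^n1_A(L_{jh}).$$
We have $\int_0^T1_G(X_t)dt\ge h\int_0^1\sum_{j=0}^{n-1}1_G(X_{(j+y)h})dy$ and $T\le2nh$. By Jensen's inequality and stationarity,
$$E\exp\Big(-\frac\lambda T\int_0^T1_G(X_t)dt\Big)\le Ee^{-\lambda Z_n/(2n)}.\tag{5.4}$$

(c) Suppose $\phi^U\to0$. By independence and the choice of $h$,
$$P[X_{jh}\in G\mid L,\ U_{ih}\ (i<j)]\ge\delta1_A(L_{jh}).\tag{5.5}$$
Successive conditioning gives
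$$E[e^{-\lambda Z_n/(2n)}\,|\,L]\le\exp\{-\delta(1-e^{-\lambda/(2n)})N_n\}\le e^{-c\lambda N_n/n}.$$
Apply Theorem 4.1 to $\xi_j=L_{jh}$, with the majorant $\rho(h\,\cdot)$. This proves (i). It also proves (iii), since $\rho(nh)\sim\rho(T)$.

For (ii), the covariance of a measurable stationary process is continuous, so $\int_0^1\rho>0$. Thus
$$\sum_{j<n}\rho(jh)\le1+\int_0^T\rho\le C\int_0^T\rho,$$
and $\nu(n)\ge c\nu_T$. Since $\nu\log(1+\lambda/\nu)$ is increasing in each variable and homogeneous of degree one, (ii) follows.

(d) It remains to prove (i) in the strong mixing case. We use Rosenthal's inequality in the following form ([18, Theorem 6.3], [20, Lemma 4.1]). If centered variables bounded by one have strong mixing coefficients decaying faster than every power, then a sum of $N$ of them has $L^k$ norm at most $C_k\sqrt N$ for every $k$.

Condition on $L$ and retain the $N_n$ indices with $L_{jh}\in A$. The corresponding terms of $Z_n$ have means at least $2\delta$, and their mixing coefficients are bounded by $\alpha^U$. Hence $P[Z_n<\delta N_n\,|\,L]\le C(1+N_n)^{-p}$, and
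$$Ee^{-\lambda Z_n/(2n)}\le Ee^{-\delta\lambda N_n/(2n)}+CE(1+N_n)^{-p}\le C\lambda^{-p}$$
by Theorem 4.1 (i). ∎

*Proof of Theorem 5.1.* We may assume $r\le\sqrt T\operatorname{diam}\Theta$.

(i) It suffices to consider large $r$. Take $x=r^{-\eta}/c_0$ and $\lambda=1/x$. Then (2.1), (5.3) and Lemma 5.3 (i), where $p$ is now arbitrary, give the PLD inequality.

The processes $L$ and $U$ are independent and mixing, so $X$ is ergodic. By [C1], the ergodic theorem and conditional Gaussianity, the finite-dimensional laws of $\mathbb Z_T$ converge to those of
$$\mathbb Z(u)=\exp\big(u^\top\Gamma^{1/2}\zeta-u^\top\Gamma u/2\big).$$
Condition [A1] gives tightness on compact sets. Summing the PLD inequality over dyadic shells shows that $\sup_{|u|\ge r}\mathbb Z_T(u)$ and $\int_{|u|\ge r}(1+|u|)\mathbb Z_T(u)du$ tend to zero in probability as $r\to\infty$, uniformly in $T$. The continuous mapping theorem now gives $\hat u_T^{\mathsf A}\to^d\Gamma^{-1/2}\zeta$. The tail bounds give uniform integrability of $f(\hat u_T^{\mathsf A})$.

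(ii) Put $\Psi=\nu_T\log(1+r^2/\nu_T)\le r^2$. Lemma 5.3 (ii) gives $Ee^{-r^2\chi_T}\le Ce^{-2c_2\Psi}$ with some $c_2\in(0,1]$. Take $\lambda=r^2$ and $x=c_2\Psi/r^2$. Then $P[\chi_T<x]\le Ce^{-c_2\Psi}$.

Since $\log(1+y)\ge y/(1+y)$, we have $1/x\le Ce^{\Psi/\nu_T}$. The second term in (2.1) is therefore at most $C\exp\{-(c_0c_2-C_0/\nu_T)\Psi\}$. This proves the claim for large $T$, because $\nu_T\to\infty$. For bounded $T$, $r$ is bounded and we enlarge $C$. ∎

*Proof of Theorem 5.2.* (i) Take $x=\Psi_T/(c_0r_T^2)$. Then $x\to0$ and $\log(1/x)=o(\Psi_T)$, so the second term in (2.1) is $e^{-(1+o(1))\Psi_T}$. For fixed $\eta>0$, take $\lambda=\eta c_0r_T^2$ in (5.3). Lemma 5.3 (iii) gives $P[\chi_T<x]\le e^{-(1-\eta+o(1))\Psi_T}$. Let $\eta\downarrow0$.

(ii) Choose $\theta_0,\theta_1\in\Theta$ at distance $2r_T/\sqrt T$, and write $A_T=A_T(\theta_0,\theta_1)$. The events $\{\sqrt T|\check\theta_T-\theta_i|<r_T\}$, $i=0,1$, are disjoint. Apply Le Cam's inequality $\int\min(p_0,p_1)\ge\frac12(\int\sqrt{p_0p_1})^2$ conditionally on $X$. By (5.2),
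$$\max_{i=0,1}P_{\theta_i}\big[\sqrt T|\check\theta_T-\theta_i|\ge r_T\big]\ge\frac14Ee^{-A_T/4},\qquad A_T\le\frac{4r_T^2}T\int_0^TH_1(X_t)^2dt.\tag{5.6}$$

We shift the environment by its equilibrium potential, as is usual in entropic repulsion [1]. Fix $\eta\in(0,1/3)$. By (4.2) and Dini's theorem, there is $M$ such that $g=\min\{g_\alpha,M\}$ satisfies
$$1-\eta\le\int_0^1|x-y|^{-\alpha}g(y)dy\le1\qquad(0\le x\le1).$$
Put $\Lambda=\rho(T)^{-1}\int_0^1L_{Ty}\,g(y)dy$ and $\psi(t)=E[L_t\Lambda]$. The covariance of $L$ is dominated by $\rho$ and asymptotic to it, so (4.1) also holds with the covariance in the numerator. Hence, for large $T$,
$$\inf_{t\le T}\psi(t)\ge1-2\eta,\qquad E\Lambda^2\le(c_\alpha+o(1))/\rho(T).$$

Define $m>0$ by $(1-3\eta)^2m^2/2=\log(r_T^2\rho(T))$, so that $m\to\infty$. Let $dQ/dP=\exp(m\Lambda-m^2E\Lambda^2/2)$. Under $Q$, the variable $L_t$ has law $N(y,1)$ with $y=m\psi(t)$, and it is independent of $U$. By (5.1), for large $T$ and all $t\le T$,
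$$E_QH_1(X_t)^2=e^{-y^2/2}E[H_1(X_0)^2e^{yL_0}]\le e^{-(1-3\eta)^2m^2/2}=\frac1{r_T^2\rho(T)}.$$
Thus $E_QA_T\le4/\rho(T)=o(\Psi_T)$. Jensen's inequality gives
$$\log Ee^{-A_T/4}\ge-\frac14E_QA_T-\frac{m^2}2E\Lambda^2\ge-\frac{1+o(1)}{(1-3\eta)^2}\,\Psi_T .$$
Insert this in (5.6) and let $\eta\downarrow0$. ∎

**Remark 5.4.** Under [B], $\nu_T\sim(1-\alpha)/\rho(T)$. When $r^2\rho(T)$ stays bounded, (5.6) and Jensen's inequality give the lower bound $\frac14e^{-Cr^2}$. So, in the situation of Theorem 5.2 (ii), the exponent in (1.1) has the right order in both regimes.

**Remark 5.5.** The PLD inequality does not require a true likelihood. Suppose that $\log\mathbb Z_T(u)\le\Xi_T|u|-\chi_T|u|^2$, where $\Xi_T$ is bounded in every $L^k$. For $\eta\in(0,1)$,
$$P\Big[\sup_{|u|\ge r}\mathbb Z_T(u)\ge e^{-r^{2-\eta}}\Big]\le P[\chi_T<2r^{-\eta}]+P[\Xi_T\ge r^{1-\eta}],$$
and Lemma 5.3 (i) applies. If [C1] holds for every $q$, the Burkholder and Sobolev inequalities provide such a $\Xi_T$ whenever $w$ is a Wiener process for a filtration to which $X$ is adapted. Thus $U$ may depend on $w$, as in [20, Section 5.3].

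### 5.3 Examples

**Fractional environment.** Let $L$ be a normalized stationary fractional Ornstein–Uhlenbeck process with Hurst index $H\in(1/2,1)$. Then $E[L_0L_t]\sim\kappa_Ht^{2H-2}$ for some $\kappa_H>0$. Assume [C1], [C2], [C3$^\sharp$] and (5.1). For $0<2\delta<\operatorname{diam}\Theta$, Theorem 5.2 gives
$$\log\sup_{\theta}P_\theta\big[|\hat\theta_T^{\mathsf A}-\theta|\ge\delta\big]\sim-\frac{(2H-1)\,c_{2-2H}}{\kappa_H}\,T^{2-2H}\log T ,$$
and no estimator does better. The right-hand side depends neither on $\delta$ nor on the coefficients of the model.

**A model with feedback.** Consider
$$dY_t=-\theta\,g(L_t)Y_t\,dt+dw_t,\qquad Y_0=0,\qquad\overline\Theta\subset(0,\infty),$$
where $\rho(t)\to0$ and $g:\mathbb R^d\to[0,1]$ is Borel and not almost everywhere zero. The environment may switch off the mean reversion for long periods. The conclusions of Theorems 5.1 and 5.2 (i) still hold, as we now check.

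Choose $\delta>0$ such that $A=\{g\ge\delta\}$ has positive measure. By (5.4) and Theorem 4.1 (i) with $p=2$,
$$E_\theta Y_t^2=\int_0^tE\exp\Big(-2\theta\int_0^sg(L_v)dv\Big)ds\le C .$$
This gives [A1] with $q=2$. The exponential supermartingale gives [A2] with $\chi_T=(8T)^{-1}\int_0^Tg(L_t)^2Y_t^2dt$.

For $t\ge1$, given $L$ and $(w_s)_{s\le t-1}$, the variable $Y_t$ is Gaussian with variance bounded away from zero. So the analogue of (5.5) holds for the events $\{L_t\in A,\ |Y_t|\ge1\}$ on every unit grid in $[1,T]$. Steps (b) and (c) then prove Lemma 5.3 for this $\chi_T$.

Finally, $Y$ approaches the stationary solution $\bar Y_t=\int_{-\infty}^t\exp(-\theta^*\int_s^tg(L_v)dv)\,dw_s$ exponentially fast, almost surely. The ergodic theorem and the martingale central limit theorem identify the limit, with $\Gamma=E[g(L_0)^2\bar Y_0^2]$.

## 6 Environments whose correlation does not vanish

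We return to the model of Section 5.1. When $\rho_\infty>0$, the statistics can be non-ergodic and the number of bounded moments can be finite.

**Theorem 6.1.** *Suppose $0<\rho_\infty<1$ and [C1]–[C3]. Put $k_*=2(1/\rho_\infty-1)$.*

*(i) $\sup_{T\ge1}E|\hat u^{\mathsf A}_T|^k<\infty$ for $0<k<k_*$ and $\mathsf A=M,B$.*

*(ii) For every $\rho_\infty\in(0,1)$ there is a model satisfying these conditions in which $E|\hat u_T^{\mathsf A}|^{k_*}\to\infty$ for $\mathsf A=M,B$.*

*Proof.* (i) For $1\le r\le\sqrt T\operatorname{diam}\Theta$ and small $\eta>0$, take $x=r^{-2+\eta}$ and $\lambda=1/x$. By (2.1), (5.3) and Lemma 5.3 (i),
$$\Pi_T(r,c_0r^\eta)\le Cr^{-(2-\eta)p}\qquad(p<k_*/2).\tag{6.1}$$
Choose $\eta$ and $p$ with $(2-\eta)p>k$.

(ii) Let $\epsilon=\rho_\infty$ and $L_t=\sqrt\epsilon\,\gamma+\sqrt{1-\epsilon}\,V_t$. Here $V$ is a stationary Ornstein–Uhlenbeck process with unit variance, and $\gamma$ is an independent standard normal variable. Take $b=\theta1_{\{L_t<0\}}$ and $\sigma=1$. The normalized information converges almost surely to
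$$\Gamma=\Phi\big(-\gamma\sqrt{\epsilon/(1-\epsilon)}\big)>0,$$
where $\Phi$ is the standard normal distribution function. The argument for Theorem 5.1 (i), with (6.1), gives $\hat u_T^{\mathsf A}\to^d\Gamma^{-1/2}\zeta$ with $\zeta$ independent of $\gamma$.

Since $\Phi(-y)\le e^{-y^2/2}$ for $y\ge0$, we have $\Gamma^{-k_*/2}\ge e^{\gamma^2/2}$ on $\{\gamma>0\}$. Thus $E\Gamma^{-k_*/2}=\infty$, and Fatou's lemma completes the proof. ∎

The decay of the correlation cannot be replaced by ergodicity.

**Proposition 6.2.** *There are an ergodic stationary Gaussian process $L$ and a model satisfying [C1], [C2] and [C3$^\sharp$] such that*
$$\limsup_{T\to\infty}\ \sup_{\theta\in\Theta}E_\theta\big|\sqrt T(\check\theta_T-\theta)\big|^k=\infty$$
*for every $k>0$ and every family of estimators $\check\theta_T$.*

*Proof.* Take $b=\theta1_{\{|L_t|>1\}}$ and $\sigma=1$. All the laws $P_\theta$ coincide on the event $\Omega_T=\{\sup_{t\le T}|L_t|\le1\}$. Comparing two fixed parameter values shows that the maximal risk is at least $cT^{k/2}P[\Omega_T]$. It suffices to arrange $P[\Omega_{T_n}]\ge1/\log T_n$ along a sequence $T_n\to\infty$.

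Let $a_1=1$ and $0<a_{n+1}\le a_n/3$. Let $F$ be the law of $\sum_n\varepsilon_na_n$, where the $\varepsilon_n$ are independent fair bits. Let $L$ have covariance $\int\cos(\lambda t)F(d\lambda)$. Since $F$ has no atoms, $L$ is ergodic [12].

The measure $F$ is carried by $2^n$ disjoint intervals $[\lambda_j,\lambda_j+2a_{n+1}]$, each of mass $2^{-n}$. Splitting the spectral representation accordingly gives
$$L_t=\operatorname{Re}\sum_{j=1}^{2^n}e^{i\lambda_jt}Z_j(t).$$
The $Z_j$ are independent circular complex Gaussian processes with $E|Z_j(t)|^2=2^{1-n}$ and $E|Z_j'(t)|\le2a_{n+1}$.

The number $\pi_n=\frac12P[\sum_j|Z_j(0)|\le1/2]$ is positive and does not depend on the sequence $(a_l)$. Put $T_n=n+e^{1/\pi_n}$, and choose $a_{n+1}$ so small that $2^{n+2}T_na_{n+1}\le\pi_n$. By Markov's inequality,
$$P\Big[\sum_j\sup_{t\le T_n}|Z_j(t)-Z_j(0)|>\frac12\Big]\le\pi_n .$$
Hence $P[\Omega_{T_n}]\ge\pi_n\ge1/\log T_n$. ∎

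**Remark 6.3.** Joint Gaussianity cannot be dropped from Theorem 5.1 either. Let $L$ take independent $N(0,1)$ values on the intervals of a stationary renewal process whose spacings have tail of order $t^{-1-a}$, $a>0$. Its marginals are Gaussian and its correlation is of order $t^{-a}$. But $P[\Omega_T]\ge cT^{-a}$, so in the model just considered every estimator has unbounded normalized maximal risk of each order $k>2a$. For the Gaussian process with the same covariance, all moments converge.
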